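# Recovering weak factors below the spectral threshold via shared outcome scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian factor models often give each outcome a scale that is shared by all of its loadings. `EigenBayes` uses these scales to shrink the loadings after principal components have extracted the factors. We ask whether the scales can also find factors that principal components miss, and how weak such factors can be. With $k\ge1$ pervasive factors and one weak factor, we show that the recovery threshold is $\{p/(n\kappa)\}^{1/2}$ instead of the usual $(p/n)^{1/2}$. Here $\kappa\ge1$ is the second moment of the posterior mean of a squared scale, given the pervasive loadings. Above the threshold, a reweighted singular value decomposition succeeds without knowing the scale distribution, the noise variances or the rank. At or below it, every estimator fails. This holds for every distribution of squared scales with finite variance, including sparse and heavy-tailed ones. A single pervasive factor therefore removes the gap between the statistical and computational thresholds that is familiar from sparse principal component analysis. The threshold remains exact for up to order $k^3$ weak factors, and this order cannot be improved.

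## 1 Introduction

High-dimensional data often contain a few pervasive factors together with weaker ones that are hard to distinguish from noise. We write the $i$-th observation as
$$
y_i=\Lambda\eta_i+\Gamma f_i+\epsilon_i,\qquad \epsilon_i\sim N_p(0,\Sigma),\qquad (i=1,\dots,n), \tag{1}
$$
where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$, the pervasive factors are $\eta_i\sim N_k(0,I_k)$, and the weak factors are $f_i\sim N_r(0,I_r)$.

The `EigenBayes` procedure of Mauri & Dunson (2026) estimates the factors by an overfitted number of principal components. It then shrinks the loadings under a prior whose variance is the product of an outcome term and a component term. For the rows $\lambda_j$ of $\Lambda$ and $\gamma_j$ of $\Gamma$, with the last $r$ components weak, this prior is
$$
(\lambda_j,\gamma_j)\mid\tau_j\sim N_{k+r}(0,\sigma_j^2\tau_j^2\Psi),\qquad \Psi=\operatorname{diag}(\psi_1^2,\dots,\psi_k^2,\theta_1/p,\dots,\theta_r/p). \tag{2}
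$$
The theory of Mauri & Dunson covers pervasive factors only. We take (2) as the data-generating mechanism, with the $\tau_j^2$ drawn from an unknown distribution $G$ of mean one. The weak loadings are then uncorrelated with the pervasive ones, but the pervasive loadings indicate which outcomes are informative. *How weak a factor does this make recoverable?*

Let $p/n\to c$. Under spherical noise, principal components correlate with a weak factor only if $\theta_l>\sqrt c$ (Baik et al. 2005, Paul 2007). In the absence of pervasive factors, this is optimal for some priors but not for others. For sufficiently sparse priors, exhaustive search succeeds far below $\sqrt c$, where no efficient method is known (Lesieur et al. 2017, Banks et al. 2018, Perry et al. 2018). Miolane (2017) gives a variational formula for the statistical limit, which has to be analysed separately for each prior. Known conditions that exclude a gap, such as strict sub-Gaussianity or concavity of the state evolution (Perry et al. 2018, Yang et al. 2026), fail for very sparse priors.

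Closest to our work are results in which the scales are known. Hong et al. (2018) derive optimally weighted principal components. Behne & Reeves (2022) and Zhang & Mondelli (2024) obtain statistical limits for known variance profiles. In (2), by contrast, each scale is seen through only $k$ Gaussian draws, so it cannot be estimated consistently and the weak loadings remain non-Gaussian.

Other work borrows information in different ways. Huang et al. (2022) reweight outcomes using an external response. Zhong et al. (2022) learn a joint prior across components that are all above the spectral threshold. Conde Mendes et al. (2026) recover a hidden spike whose latent variable has a nonzero conditional mean given a visible one, and leave open the case of zero conditional mean in their model. In (2) the conditional mean is zero.

We show that the answer is
$$
\theta_*=\sqrt{c/\kappa},\qquad \kappa=\mathbb E\{m(S)^2\},\qquad m(S)=\mathbb E(\tau^2\mid S),\qquad S\mid\tau\sim\tau^2\chi^2_k . \tag{3}
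$$
An empirical Bayes reweighting finds every factor with $\theta_l>\theta_*$ (Theorem 1). Our main result is that nothing can be found when all $\theta_l\le\theta_*$, whatever $G$ is (Theorem 2). This holds for one weak factor as soon as $k\ge1$, and for about $k^3/6$ weak factors when $k$ is large. It fails for some $G$ once $r$ exceeds a constant multiple of $k^3$ (Theorem 3). The main new tool is an entropy inequality for Gaussian scale mixtures that holds for all mixing distributions (Proposition 3).

## 2 Method

### 2.1 Notation

We write $s_l(N)$ for the $l$-th largest singular value of a matrix $N$, and $\|N\|$ and $\|N\|_F$ for its spectral and Frobenius norms. The projection onto its column space is $P_N$, and $P^\perp=I-P$. Subscripts index rows and parenthesised superscripts index columns. The relation $\lesssim$ hides a constant, and KL is the Kullback–Leibler divergence.

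### 2.2 General methodology

Put $T_j=\tau_j^2$, $\Psi_0=\operatorname{diag}(\psi_1^2,\dots,\psi_k^2)$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$. In matrix form, (1) and (2) read
$$
Y=(M\Psi_0^{1/2}A^\top+X)\Sigma^{1/2},\qquad X=p^{-1/2}F\Theta^{1/2}B^\top+Z. \tag{4}
$$
The matrices $M\in\mathbb R^{n\times k}$, $F\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times p}$ are independent and standard Gaussian. Independently of them, the rows of $A$ and $B$ satisfy $(a_j,b_j)\mid T_j\sim N_{k+r}(0,T_jI)$.

The statistic $S_j=\|a_j\|^2$ contains all the information about $T_j$ in the pervasive loadings. Since $A^\top A/p\to I_k$, it is approximately $p$ times the leverage of the $j$-th row of $A$. This suggests the following procedure. Let $H$ be an upper bound on $k+r$, let $d_l=s_l(Y)$, and let $U_{1:H}$ contain the leading left singular vectors of $Y$.

1. Set $\hat k=\#\{l\le H:d_l^2>\sqrt n\,d_{H+1}^2\}$ and $\hat\sigma_j^2=\|(I-U_{1:\hat k}U_{1:\hat k}^\top)y^{(j)}\|^2/n$.
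2. Let $\tilde V$ contain the leading $\hat k$ right singular vectors of $\tilde Y=Y\hat\Sigma^{-1/2}$. Set $\hat S_j=p\|\tilde v_j\|^2$ and $R=\tilde Y(I-\tilde V\tilde V^\top)$.
3. Compute the weights $\hat W=\operatorname{diag}(\hat w_1,\dots,\hat w_p)$ of Section 2.3.
4. Return the matrix $\hat U$ of the leading $H$ left singular vectors of $R\hat W^{1/2}$.

The main cost is three truncated singular value decompositions.

### 2.3 Hyperparameter selection

We estimate the function $m$ directly, in the manner of Robbins (1956). Let $J=\lceil\log\log p\rceil$. Partition $[0,J)$ into intervals of length $2^{-J}$, and add the bin $[J,\infty)$. For a bin $I=[x,x')$ define
$$
h_I(s)=\frac sk\Big\{\min(1,x'/s)^{k/2}-\min(1,x/s)^{k/2}\Big\},\qquad h_I(0)=0 .
$$
Section B of the supplement shows that, for every $G$,
$$
\mathbb E\,h_I(S)=\mathbb E\{T\,\mathbf 1(S\in I)\}. \tag{5}
$$
With $\hat k$ in place of $k$, and with $I$ the bin containing $\hat S_j$, we set
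$$
\hat m_j=\frac{p^{-1}\sum_i h_I(\hat S_i)}{\max\{p^{-1}\#(i:\hat S_i\in I),\,(\log p)^{-2}\}},\qquad
\hat\kappa=\frac1p\sum_j\hat m_j^2,\qquad
\hat w_j=\frac{\hat m_j}{\hat m_j+(p\hat\kappa/n)^{1/2}} .
$$
These are the weights of Hong et al. (2018) with two substitutions. Posterior means replace the unknown squared scales, and the critical strength replaces the unknown factor strength. Luo et al. (2019) use weights of the same form in phase retrieval.

## 3 Theoretical Support

The following conditions are in force throughout.

**Assumption 1.** The data follow (4). The integers $k,r\ge1$ and the numbers $\psi_l>0$ and $\theta_1\ge\dots\ge\theta_r\ge0$ are fixed.

**Assumption 2.** As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $k+r\le H=o(n)$.

**Assumption 3.** The triples $(T_j,a_j,b_j)$ are independent across $j$. The $T_j$ follow a fixed distribution $G$ on $[0,\infty)$ with mean one and variance $v<\infty$.

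**Assumption 4.** The $\sigma_j$ are deterministic and bounded away from zero and infinity.

The first result is a version of the classical spectral transition. It shows that overfitting does not help below $\sqrt c$.

**Proposition 1.** *If $\Sigma=\sigma^2I_p$ and $\theta_1\le\sqrt c$, then $\|U_{1:H}^\top F\|^2/n\to0$ in probability.*

`EigenBayes` regresses the outcomes on $\sqrt n\,U_{1:H}$, so its fitted values miss such factors under any choice of shrinkage. The next result compares $\theta_*$ with $\sqrt c$.

**Proposition 2.** *The constant in (3) satisfies*
$$
\frac{k}{k+2}(1+v)\ \le\ 1+\frac{kv^2}{(k+2)v+2}\ \le\ \kappa\ \le\ 1+v .
$$
*The middle inequality is an equality when $G$ is inverse gamma.*

Thus $\theta_*<\sqrt c$ whenever the scales are not constant. Our procedure reaches $\theta_*$.

**Theorem 1.** *Let $r_+=\#\{l:\theta_l>\theta_*\}$. Then $\hat\kappa\to\kappa$ in probability and*
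$$
s_{r_++1}^2(R\hat W^{1/2})/n\le1+\theta_*+o_{pr}(1).
$$
*If $r_+\ge1$, there is $\delta>0$ such that, with probability $1-o(1)$,*
$$
s_{r_+}^2(R\hat W^{1/2})/n\ge1+\theta_*+\delta,\qquad \min_{l\le r_+}\|\hat U_{1:r_+}^\top f^{(l)}\|^2/n\ge\delta .
$$

The weights use only the conditional variance of the weak loadings. One might expect a method that also exploits their sparsity or heavy tails to reach a lower threshold. Our main result rules this out. Define
$$
r_k=\max\left\{1,\ \left\lfloor\frac{k^2(k+2)^2(k+4)}{2(k+8)(3k+16)}\right\rfloor-2\right\}.
$$
Then $r_1=r_2=r_3=1$, $r_4=4$, $r_5=11$, $r_{10}=119$, and $r_k\sim k^3/6$.

**Theorem 2.** *Suppose that either*

*(a) $r\le r_k$ and $\theta_1\le\theta_*$, or*

*(b) $r$ is arbitrary and $\theta_1\le\{c/(1+v)\}^{1/2}$.*

*Then all estimators $\hat f\in\mathbb R^n$ and $\hat g\in\mathbb R^p$ of unit norm satisfy*
$$
\mathbb E\|F^\top\hat f\|^2/n\to0,\qquad \mathbb E\|\Gamma^\top\hat g\|^2\to0 .
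$$
*This holds even if the estimators are given $M$, $\Lambda$, $\Sigma$, $\Psi$ and $G$.*

Theorems 1 and 2 together answer the question for one weak factor.

**Corollary 1.** *Let $r=1$. For every $k\ge1$ and every $G$, an estimator with nonvanishing correlation with the weak factor exists if and only if $\theta_1>\theta_*$. In that case the procedure of Section 2 is such an estimator.*

**Remark 1.** By part (b) and Proposition 2, the threshold of our procedure is within a factor $(1+2/k)^{1/2}\le\sqrt3$ of the statistical limit, for all $r$ and $G$.

Part (a) rests on an inequality for a single outcome. Let $(T,S,b)$ be distributed as $(T_j,S_j,b_j)$, and let $z\sim N_r(0,I_r)$ be independent of it. For $Q\succeq0$ put
$$
\mathcal D(Q)=\mathbb E\,\mathrm{KL}\big\{\operatorname{law}(Q^{1/2}b+z\mid S)\,\big\|\,N_r(0,I_r)\big\}.
$$

**Proposition 3.** *If $r\le r_k$, then $\mathcal D(Q)\le\kappa\|Q\|_F^2/4$ for every $Q\succeq0$ and every $G$.*

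The analogous inequality for $k=0$ is false when $G$ is very sparse, so the proof must use the average over $S$. A Gaussian vector with variance $m(S)$ would satisfy the bound with some slack, and non-Gaussianity adds an excess. We show that the average excess is at most a constant times $(r/k^3)^{1/2}$ times the average slack. The last result shows that this cubic order is sharp.

**Theorem 3.** *There is a constant $C$, depending only on $c$, with the following property. Let $r\ge Ck^3$ and $\Sigma=I_p$. Then there are a two-point distribution $G$, a common strength $\theta_1=\dots=\theta_r<\theta_*$, a number $\delta>0$ and a randomised estimator $\hat f$ of unit norm such that*
$$
\liminf_{n\to\infty}\ \operatorname{pr}\big(\|F^\top\hat f\|^2\ge\delta n\big)>0 .
$$

**Remark 2.** We know no efficient way to compute the estimator in Theorem 3, and we prove no computational lower bound in that regime.

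All proofs are in the supplement.

## 4 Examples

The condition $\theta>\theta_*$ reads $n>p/(\kappa\theta^2)$, so reweighting divides the required sample size by $\kappa$. The table gives exact values of $\kappa$.

| Marginal law of the standardised loadings | General $k$ | $k=1$ | $k=10$ |
|---|---|---|---|
| Gaussian | $1$ | $1$ | $1$ |
| Student $t_6$ | $1+k/(k+4)$ | $6/5$ | $12/7$ |
| Student $t_5$ | $1+2k/(k+3)$ | $3/2$ | $33/13$ |
| Gaussian on a fraction $\pi$ of outcomes, zero elsewhere | $1/\pi$ | $1/\pi$ | $1/\pi$ |

The Student rows follow from Proposition 2 with $v=1$ and $v=2$. In the last row a pervasive factor reveals the support, so the absence of a gap is to be expected. In the Student rows the posterior of each scale remains diffuse and heavy-tailed, and the threshold is exact nonetheless.

## 5 Discussion

Outcome scales that are shared across components lower the threshold for finding weak factors. To obtain this gain, the scales should enter before the singular value decomposition that extracts those factors. The resulting threshold is optimal for every scale distribution, provided the number of weak factors is at most $r_k$.

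Three questions remain. First, Theorem 2 concerns the case in which all weak factors are below $\theta_*$. A factor above $\theta_*$ adds information about the scales and may expose others below it. Second, our results locate the threshold but do not give the best accuracy above it, where iterative refinement as in Zhong et al. (2022) should help. Third, the analysis is asymptotic and includes no simulations. The binned estimator of $m$ was chosen to be consistent for every $G$, and a smoother estimator may be preferable at moderate $p$.

## References

Bai, Z. & Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106, 167–177. Numbering follows arXiv:0806.1141.

Baik, J., Ben Arous, G. & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. & Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 4872–4894.

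Behne, J. K. & Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*. arXiv:2106.11950.

Conde Mendes, V., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E. & Zdeborová, L. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

El Alaoui, A. & Krzakala, F. (2018). Estimation in the spiked Wigner model: a short proof of the replica formula. *IEEE Int. Symp. Inform. Theory*.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Hong, D., Fessler, J. A. & Balzano, L. (2018). Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862. Numbering follows this preprint; a version with F. Yang appeared in *SIAM J. Math. Data Sci.* 5 (2023).

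Huang, D., Jiang, F., Li, K., Tong, G. & Zhou, G. (2022). Scaled PCA: a new approach to dimension reduction. *Management Sci.* 68, 1678–1695.

Lesieur, T., Krzakala, F. & Zdeborová, L. (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 073403.

Luo, W., Alghamdi, W. & Lu, Y. M. (2019). Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.* 67, 2347–2356.

Mauri, L. & Dunson, D. B. (2026). Overfitted high-dimensional matrix factorizations via adaptive spectral shrinkage. arXiv:2606.19540.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Palomar, D. P. & Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 52, 141–154.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 1617–1642.

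Perry, A., Wein, A. S., Bandeira, A. S. & Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inform. Theory* 1, 777–798.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.* 1, 157–163.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Yang, X., Sen, S. & Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Zhang, Y. & Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

Zhong, X., Su, C. & Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc.* B 84, 853–878.

---

# Supplementary material

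## A Proof of the theoretical results

### A.1 Proofs of the main results

We regard $(T_j,a_j,b_j)_{j\ge1}$ as one infinite sequence. The vectors $a_j$ and $b_j$ have finite fourth moments. Hence $A^\top A/p$, $B^\top B/p$ and $A^\top B/p$ converge almost surely to $I_k$, $I_r$ and $0$, with errors $O_{pr}(p^{-1/2})$. Moreover,
$$
\|X\|=O_{pr}(\sqrt n),\qquad \|P_MF\|+\|P_AB\|=O_{pr}(1),\qquad \max_j(\|a_j\|+\|b_j\|)=O_{pr}(p^{1/4}). \tag{6}
$$

**Proof of Proposition 1.** Take $\sigma=1$, and let $u$ range over unit vectors in the span of $U_{k+1:H}$. Lemma 1(a) gives $\|P_Mu\|=O_{pr}(n^{-1/2})$ and $\|u^\top X\|\ge d_H-O_{pr}(1)$, uniformly in $u$. By Weyl's inequality and the Marchenko–Pastur law,
$$
d_H\ge s_{H+k+r}(Z)=\sqrt n\{1+\sqrt c+o_{pr}(1)\}.
$$

Fix $t\in(0,1)$. Given $B$, the rows of $X(I+tP_B)^{1/2}$ are independent Gaussian vectors. Their covariance has all eigenvalues equal to one, except for $r$ that are eventually below $x=(1+2t)(1+\sqrt c)$. Apply Lemma 3 with $\nu=\delta_1$. The function $\Upsilon$ then has its minimum $(1+\sqrt c)^2$ at $1+\sqrt c$, so
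$$
\|u^\top X\|^2+t\|u^\top XP_B\|^2\le n\{(1+\sqrt c)^2+O(t^2)+o_{pr}(1)\}.
$$
Subtracting the lower bound on $\|u^\top X\|^2$ and letting $t\downarrow0$ gives $\|U_{k+1:H}^\top XP_B\|=o_{pr}(\sqrt n)$.

Gaussian regression gives $F=XP_BL+F_0$, where $\|L\|=O_{pr}(1)$. Given $(X,A,B,M)$, the rows of $F_0$ are independent and centred, with covariance at most $I_r$. Hence $\mathbb E\|U_{k+1:H}^\top F_0\|_F^2\le Hr=o(n)$. Finally, $\|U_{1:k}^\top F\|=O_{pr}(1)$ by Lemma 1(a) and (6). ∎

**Proof of Proposition 2.** The last inequality is Jensen's. We have $\mathbb ES=k$, $\mathbb E(TS)=k(1+v)$ and $\mathbb ES^2=k(k+2)(1+v)$. The first three quantities are therefore the squared $L^2$ norms of the projections of $T$ onto the multiples of $S$, the affine functions of $S$, and all functions of $S$. These spaces are nested. For inverse gamma $G$, conjugacy makes $m$ affine. ∎

**Proof of Theorem 1.** Consistency of $\hat\kappa$ is part of Lemma 2. Put $w(s)=m(s)/\{m(s)+\sqrt{c\kappa}\}$ and $w_j=w(S_j)$. For $x\ge1$ define
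$$
\phi_x(w)=\frac w{x-w},\qquad g(x)=\mathbb E\{T\phi_x(w(S))\},\qquad \Upsilon(x)=x+cx\,\mathbb E\phi_x(w(S)).
$$
We have $\phi_1(w(S))=m(S)/\sqrt{c\kappa}$ and $\Upsilon'(x)=1-c\,\mathbb E\phi_x(w(S))^2$. Therefore
$$
g(1)=1/\theta_*,\qquad \Upsilon(1)=1+\theta_*,\qquad \Upsilon'(x)>0\quad(x>1). \tag{7}
$$
Both functions are continuous on $[1,\infty)$, and $g$ is strictly decreasing.

*Removing the dependence of the weights on the noise.* By Lemma 2 there is a deterministic sequence $\varepsilon_p\to0$ such that $\sum_j|\hat w_j-w_j|\le\varepsilon_p^2p$ with probability $1-o(1)$. Let $\mathcal W$ consist of the diagonal matrices obtained from $\operatorname{diag}(w_j)$ by replacing at most $\varepsilon_pp$ entries by elements of $\varepsilon_p\mathbb Z\cap[0,1]$. Then $|\mathcal W|=e^{o(n)}$. With probability $1-o(1)$, some $W\in\mathcal W$ satisfies $\|\hat W-W\|\le\varepsilon_p$.

Condition on $M$ and on $(T_j,a_j,b_j)_{j\ge1}$, and fix $x>1$. Almost surely, uniformly over $W\in\mathcal W$,
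$$
B^\top\phi_x(W)B/p\to g(x)I_r,\qquad A^\top\phi_x(W)B/p\to0. \tag{8}
$$
For $W=\operatorname{diag}(w_j)$ this is the strong law. Changing $o(p)$ weights does not affect the limits, by the Cauchy–Schwarz inequality and the finite fourth moments.

In an orthonormal basis of the range of $P_M^\perp$, the matrix $P_M^\perp XP_A^\perp W^{1/2}$ has $n-k$ independent $N_p(0,\Omega)$ rows, where
$$
\begin{aligned}
\Omega&=W^{1/2}P_A^\perp(I+B\Theta B^\top/p)P_A^\perp W^{1/2}\\
&=W-W^{1/2}P_AW^{1/2}+W^{1/2}B\Theta B^\top W^{1/2}/p+o(1).
\end{aligned}
$$
At most $r$ eigenvalues of $\Omega$ exceed one, and its spectral distribution converges to the law of $w(S)$. Lemma 3 therefore applies. Using it for the worst $W$ at each $n$, and then a union bound, makes its conclusions simultaneous over $\mathcal W$.

*Upper bound.* Write $X=X^++X^-$, where $X^+=p^{-1/2}F_+\Theta_+^{1/2}B_+^\top$ collects the first $r_+$ weak factors. Let $\Omega^-$ be the covariance above with $X^-$ in place of $X$.

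For $x>1$ we have $\theta_*g(x)<1$. By (8), eventually $\theta_*B^\top\phi_x(W)B/p\preceq I_r$. This is equivalent to
$$
W+\theta_*W^{1/2}BB^\top W^{1/2}/p\preceq xI_p .
$$
Hence $\limsup\|\Omega^-\|\le1$. Lemma 3(i), with $x\downarrow1$, and (7) give
$$
\|P_M^\perp X^-P_A^\perp\hat W^{1/2}\|^2/n\le1+\theta_*+o_{pr}(1). \tag{9}
$$
Since $X^+$ has rank at most $r_+$, Lemma 1(b) and Weyl's inequality give the first display of the theorem.

*Lower bound.* Suppose $r_+\ge1$. By (7) we can choose $x>1$ with $\theta_{r_+}g(x)>1$. For $u\in\mathbb R^r$ supported on the first $r_+$ coordinates, put $y=W^{1/2}(xI-W)^{-1}Bu$. By (8),
$$
y^\top(\Omega-xI)y/p=g(x)^2u^\top\Theta u-g(x)\|u\|^2+o(\|u\|^2).
$$
This form is eventually positive definite in $u$, so $s_{r_+}(\Omega)\ge x$. Lemmas 3(ii) and 1(b) give
$$
s_{r_+}^2(R\hat W^{1/2})/n\ge\Upsilon(x)-o_{pr}(1),\qquad \Upsilon(x)>1+\theta_*. \tag{10}
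$$

*Singular vectors.* Let $u$ be any unit vector in the span of $\hat U_{1:r_+}$. By (9), (10) and Lemma 1(b),
$$
\|u^\top P_M^\perp X^+\|/\sqrt n\ge\Upsilon(x)^{1/2}-(1+\theta_*)^{1/2}-o_{pr}(1),
$$
uniformly in $u$. Since $\|B_+\|/\sqrt p\to1$ and $\|P_MF\|=O_{pr}(1)$, it follows that $\|u^\top F_+\|^2\ge\delta n$ for some fixed $\delta>0$, with probability $1-o(1)$. The square matrix $\hat U_{1:r_+}^\top F_+$ thus has smallest singular value at least $(\delta n)^{1/2}$. Each of its columns has at least that norm. ∎

**Proof of Proposition 3.** By rotation invariance take $Q=\operatorname{diag}(q_1,\dots,q_r)$. Put $y=Q^{1/2}b+z$ and $\mathcal J(Q)=\mathbb E\|\mathbb E(Q^{1/2}b\mid y,S)\|^2$. Lemma 4 gives $\mathcal D(Q)=\int_0^1\mathcal J(uQ)\,du/(2u)$. It therefore suffices to prove $\mathcal J(Q)\le\kappa\|Q\|_F^2$.

*Separating the Gaussian part.* Condition on $S$. Let $\pi$ be the conditional law of $T$, with mean $m$, and let $p_T$ be the density of $N_r(0,I+TQ)$. We have $\mathbb E(q_l^{1/2}b_l\mid y,T,S)=y_lg_l(T)$, where $g_l(T)=q_lT/(1+q_lT)$.

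For fixed $l$, tilt the joint law of $(T,y)$ by $y_l^2/(1+q_lm)$. The tilted prior and likelihood are
$$
\tilde\pi(dT)=\frac{1+q_lT}{1+q_lm}\,\pi(dT),\qquad \tilde p_T(y)=\frac{y_l^2\,p_T(y)}{1+q_lT}.
$$
The mean of $g_l$ under $\tilde\pi$ is $q_lm/(1+q_lm)$. The conditional contribution of coordinate $l$ to $\mathcal J(Q)$ is therefore
$$
(1+q_lm)\,\tilde{\mathbb E}\{\tilde{\mathbb E}(g_l\mid y)^2\}
=\frac{q_l^2m^2}{1+q_lm}+(1+q_lm)\,\widetilde{\operatorname{var}}\{\tilde{\mathbb E}(g_l\mid y)\}. \tag{11}
$$
Let $T$ and $T'$ be independent draws from $\pi$, and put
$$
e_l=\frac{q_l^2(T-T')^2}{4(1+q_lT)(1+q_lT')}.
$$
A Gaussian integral gives
$$
\mathcal B_l:=\Big(\int\sqrt{\tilde p_T\tilde p_{T'}}\Big)^2=(1+e_l)^{-1}\prod_{i=1}^r(1+e_i)^{-1/2}.
$$
Also $(1+q_lT)(1+q_lT')\{g_l(T)-g_l(T')\}^2=4e_l$. By Lemma 6, the last term of (11) is at most $2\,\mathbb E\{e_l(1-\mathcal B_l)\mid S\}/(1+q_lm)$.

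Write $\xi(t)=t^3/(1+t)$, so that $t^2/(1+t)=t^2-\xi(t)$. Sum (11) over $l$, average over $S$, and bound $\mathbb E\xi(q_lm)$ from below by Lemma 7. This yields
$$
\mathcal J(Q)\le\kappa\|Q\|_F^2-\sum_l\mathbb E\{\rho(q_lT)\xi(q_lT)\}+2\sum_l\mathbb E\{e_l(1-\mathcal B_l)\}. \tag{12}
$$
It remains to show that the last term is at most the sum that is subtracted.

*The case $r=1$.* The function $2e\{1-(1+e)^{-3/2}\}$ is increasing in $e$. With $t=q_1\max(T,T')$, we have $e_1\le t^2/\{4(1+t)\}$. At this upper value of $e$, $(1+e)^{-1}=1-t^2/(2+t)^2$. The inequality $1-(1-x)^{3/2}\le\frac32x(1-x/4)$ for $0\le x\le1$ now gives
$$
2e_1(1-\mathcal B_1)\le\tfrac12\,\xi(t)\,\omega(t),\qquad
\omega(t)=\frac{3t}{2(2+t)^2}\Big\{1-\frac{t^2}{4(2+t)^2}\Big\}.
$$
Since $t$ is one of $q_1T$ and $q_1T'$, the last term of (12) is at most $\mathbb E\{\omega(q_1T)\xi(q_1T)\}$. We check that $\omega\le\rho$, using the properties of $\rho$ in Lemma 7.

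- If $k\ge2$, then $\omega\le3/16<2/9\le\rho(0)\le\rho$.
- If $k=1$ and $t\ge5/4$, then $\omega(t)\le\frac3{16}(1-\frac{25}{676})<0.181<\rho(5/4)\le\rho(t)$.
- If $k=1$ and $t\le5/4$, then $\omega(t)\le(2+t)/18$, because $27t\le(2+t)^3$. This line lies below $\rho$ at both endpoints, since $1/9<3/25=\rho(0)$ and $13/72<0.181<\rho(5/4)$. Concavity of $\rho$ extends the bound to the whole interval.

*The case $2\le r\le r_k$.* Use $1+x\le\exp(x)$ and $1-\exp(-x)\le x/(1+x/2)\le(x/2)^{1/2}$. Hölder's and Minkowski's inequalities then give
$$
2\sum_le_l(1-\mathcal B_l)\le\sqrt2\sum_le_l\Big(e_l+\tfrac12\sum_ie_i\Big)^{1/2}\le\sqrt{r+2}\,\sum_le_l^{3/2}. \tag{13}
$$

Let $\zeta=\xi^{1/3}$. For $t\ge t'\ge0$,
$$
\frac{\partial}{\partial t}\frac{t-t'}{\sqrt{(1+t)(1+t')}}
=\frac{2+t+t'}{2(1+t)^{3/2}(1+t')^{1/2}}
\le\frac{1+t/2}{(1+t)^{3/2}}\le\frac{1+2t/3}{(1+t)^{4/3}}=\zeta'(t).
$$
The first inequality holds because its left side decreases in $t'\in[0,t]$. Integrating gives $8e_l^{3/2}\le|\zeta(q_lT)-\zeta(q_lT')|^3$.

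For independent and identically distributed $N$ and $N'$ we have $\mathbb E|N-N'|^3\le4\,\mathbb E|N|^3$. This follows from $|x-x'|^3\le2(x|x|^{1/2}-x'|x'|^{1/2})^2$. Apply it, given $S$, to $N=\zeta(q_lT)-\zeta\{q_lS/(k+4)\}$.

Write $S/(k+4)=TV$, where $V\sim\chi^2_k/(k+4)$ is independent of $T$. Since $\zeta(t)$ increases and $\zeta(t)/t$ decreases, $|N|\le|V-1|\,\zeta(q_lT)$. By (13), the last term of (12) is at most
$$
\tfrac12\sqrt{r+2}\ \mathbb E|V-1|^3\sum_l\mathbb E\,\xi(q_lT).
$$
The moments of the chi-squared distribution give
$$
(\mathbb E|V-1|^3)^2\le\mathbb E(V-1)^2\,\mathbb E(V-1)^4=\frac{2(k+8)}{(k+4)^2}\cdot\frac{4(3k+16)}{(k+4)^3}.
$$
For $2\le r\le r_k$, it follows that $\frac12\sqrt{r+2}\,\mathbb E|V-1|^3\le k(k+2)/(k+4)^2=\rho(0)$. Since $\rho$ is increasing, the proof is complete. ∎

**Proof of Theorem 2.** Put $\bar\kappa=\kappa$ in case (a) and $\bar\kappa=1+v$ in case (b). Then $\theta_1^2\le c/\bar\kappa$ and $\mathcal D(Q)\le\bar\kappa\|Q\|_F^2/4$. In case (a) the latter bound is Proposition 3. In case (b) it follows from convexity of KL and $x-\log(1+x)\le x^2/2$.

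The extra information in the theorem amounts to observing $(X,M,A)$. The law of $(F,B,Z)$ given $(M,A)$ depends only on $\mathcal S=(S_1,\dots,S_p)$. We may therefore take the data to be $(X,\mathcal S)$.

We compare the rectangular observation with two symmetric ones; joint models of this kind are studied by Reeves (2020). With independent standard Gaussian noise matrices, observe $\mathcal S$ and
$$
\sqrt{t/p}\,F\Theta^{1/2}B^\top+Z,\qquad \sqrt{\alpha/(2n)}\,FF^\top+Z',\qquad \sqrt{\beta/(2p)}\,BB^\top+Z''.
$$
Let $K(t,\alpha,\beta)$ be the divergence from pure noise defined in Lemma 4. Let $(F',B')$ be a posterior draw, and put $C_F=F^\top F'/n$ and $C_B=B^\top B'/p$. Lemma 4 gives
$$
\partial_tK\le\frac{n\theta_1}2\,\mathbb E(\|C_F\|_F\|C_B\|_F),\qquad
\partial_\alpha K=\frac n4\,\mathbb E\|C_F\|_F^2,\qquad
\partial_\beta K=\frac p4\,\mathbb E\|C_B\|_F^2. \tag{14}
$$

Fix $\varepsilon\in(0,1)$. For large $n$, we have $n\theta_1^2\le p(1+\varepsilon)(1-\varepsilon/2)/\bar\kappa$. By (14) and the arithmetic–geometric mean inequality, $K$ is then nonincreasing along the segment from $(0,1+2\varepsilon,1/\bar\kappa)$ to $(1,\varepsilon,\varepsilon/(2\bar\kappa))$.

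At the starting point the two symmetric observations are independent, so their divergences add. By Lemma 5, the observation of $BB^\top$ contributes $o(p)$, because $\mathcal D(Q/\bar\kappa)\le\|Q\|_F^2/(4\bar\kappa)$. With $\alpha=1+2\varepsilon$, the observation of $FF^\top$ contributes at most
$$
nr\sup_{q\ge0}\Big\{\frac{\alpha q-\log(1+\alpha q)}2-\frac{\alpha q^2}4\Big\}+o(n)\le2r\varepsilon^3n+o(n).
$$
Here the supremum is attained at $q=(\alpha-1)/\alpha$, where the expression is at most $\alpha(\alpha-1)q^2/4$.

Now $K(1,0,0)\ge0$, and the partial derivatives of $K$ are nondecreasing in all three arguments. With $C_F$ and $C_B$ evaluated at $(1,0,0)$, we obtain
$$
\frac{\varepsilon n}4\,\mathbb E\|C_F\|_F^2+\frac{\varepsilon p}{8\bar\kappa}\,\mathbb E\|C_B\|_F^2
\le K\{1,\varepsilon,\varepsilon/(2\bar\kappa)\}\le2r\varepsilon^3n+o(n).
$$
Letting $\varepsilon\downarrow0$ shows that both expectations tend to zero. Finally,
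$$
\mathbb E\|F^\top\hat f\|^2\le\mathbb E\|\mathbb E(FF^\top\mid X,\mathcal S)\|_F\le n\,(\mathbb E\|C_F\|_F^2)^{1/2}=o(n).
$$
The same argument with $C_B$ applies to $\Gamma=p^{-1/2}\Sigma^{1/2}B\Theta^{1/2}$. ∎

**Proof of Theorem 3.** Let $\varepsilon^2=1/(4k)$, and let $T=1\pm\varepsilon$ with equal probabilities. Lemma 6, applied to the observation $a_j$, gives
$$
\kappa-1\le\varepsilon^2\{1-(1-\varepsilon^2)^{k/2}\}\le\varepsilon^2/4 .
$$
Define $\vartheta(x)=\{c/(1+x\varepsilon^2)\}^{1/2}$. Let the common strength be $\theta=\vartheta(1/3)<\theta_*$, and put $\theta'=\vartheta(1/2)$ and $\theta''=\vartheta(3/4)$. Constants hidden in $\gtrsim$ depend only on $c$.

Consider $X$ with $r$ factors of strength $u$. Write $K_r(u)$ for its divergence from pure noise without side information, and $K_r^T(u)$ for the divergence given $T_1,\dots,T_p$.

*One factor with known scales.* Take $r=1$ and strength $\theta''$, and put $h_j=\theta''T_j/c$. Then $c\,\mathbb Eh^2\ge1+\varepsilon^2/5$.

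We use Theorems 1 and 6 of Hong et al. (2018), applied to the vectors $x^{(j)}/\tau_j$. They state that, when $c\,\mathbb Eh^2>1$, the leading eigenvalue of $\sum_jh_j(1+h_j)^{-1}x^{(j)}x^{(j)\top}/n$ separates from the rest. The squared cosine between its eigenvector and the factor $f$ converges to the root $\alpha\in(0,1)$ of
$$
c\,\mathbb E\{h^2(1-\alpha)/(1+h\alpha)\}=1 .
$$
Their amplitude is fixed, whereas ours involves $\|f\|$. Rescaling $f$ to norm $(p/c)^{1/2}$ changes $X$ by $o_{pr}(\sqrt n)$, which does not affect the limit. The equation gives
$$
\alpha\ge\frac{c\,\mathbb Eh^2-1}{c\,\mathbb Eh^2+\max h}\gtrsim\varepsilon^2 .
$$

Let $\hat u_j$ be this eigenvector computed without column $j$, and let $\mu^{(j)}=(\theta''/p)^{1/2}b_jf$ be the signal in that column. By independence,
$$
\mathbb E\langle\hat u_j\hat u_j^\top x^{(j)},\mu^{(j)}\rangle=\pi_n,\qquad
\mathbb E\|\hat u_j\hat u_j^\top x^{(j)}\|^2=1+\pi_n,
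$$
where $\pi_n=\theta''\,\mathbb E(\hat u_j^\top f)^2/p\to\theta''\alpha/c$. By the Cauchy–Schwarz inequality, for large $n$,
$$
\mathbb E\|\mathbb E(\mu^{(j)}\mid X,T_1,\dots,T_p)\|^2\ge\pi_n^2/(1+\pi_n)\gtrsim\varepsilon^4 .
$$
By Lemma 4, the derivative of $K_1^T$ is $\gtrsim p\varepsilon^4$ on $[\theta'',\theta']$. This interval has length $\gtrsim\varepsilon^2$. Hence $K_1^T(\theta')\gtrsim p\varepsilon^6\gtrsim p/k^3$.

*Many factors with unknown scales.* Given the scales, the $r$ rank-one signals $\mu_1,\dots,\mu_r$ are independent and centred. Conditionally on the scales, the chain rule gives
$$
I(\mu_1,\dots,\mu_r;X)\le\sum_lI\{\mu_l;X\mid(\mu_i)_{i\ne l}\}.
$$
By the first identity of Lemma 4, $K_r^T\ge rK_1^T$. Also $K_r^T-K_r=I(T_1,\dots,T_p;X)\le p\log2$. For a suitable $C$, the condition $r\ge Ck^3$ therefore implies $K_r(\theta')\ge p$ for large $n$.

By convexity, $K_r(\theta')\le\theta'K_r'(\theta')$. The first bound in (14) also holds without side information, and $\mathbb E\|C_B\|_F^2=O(1)$. Hence $\mathbb E\|C_F\|_F^2$ is bounded away from zero at strength $\theta'$.

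Let $\hat f_0(X)$ be a leading eigenvector of $\Pi=\mathbb E(FF^\top\mid X)$. We have $n^2\,\mathbb E\|C_F\|_F^2\le\mathbb E(\|\Pi\|\operatorname{tr}\Pi)$, and $\operatorname{tr}\Pi/n\to r$ in $L^2$. Thus $\mathbb E\|F^\top\hat f_0\|^2/n=\mathbb E\|\Pi\|/n$ is bounded away from zero. Since $\|F\|^2/n$ is uniformly integrable, there is $\delta>0$ such that $\operatorname{pr}(\|F^\top\hat f_0\|^2\ge\delta n)\ge\delta$ for large $n$.

*Passing from $X$ to $Y$.* Return to strength $\theta$. Let $\hat P$ and $\hat P'$ project onto the leading $k$ left and right singular vectors of $Y$. Draw independent standard Gaussian matrices $Z_1$ and $Z_2$, and put $X_1=\hat P^\perp(Y-Z_1)\hat P'^\perp+Z_1$. By Lemma 1(a) and (6),
$$
X_1=(\theta/p)^{1/2}FB^\top+Z_0+\Delta,\qquad \|\Delta\|_F=O_{pr}(1),
$$
where $Z_0=P_M^\perp(Z-Z_1)P_A^\perp+Z_1$ is standard Gaussian and independent of $(F,B)$.

Put $\eta=\theta/\theta'-1>0$ and $X_2=(X_1+\sqrt\eta Z_2)/\sqrt{1+\eta}$. If $\Delta$ were zero, $(F,X_2)$ would follow the model of strength $\theta'$. Given everything except $Z_2$, the term $\Delta$ shifts $Z_2$ by $\Delta/\sqrt\eta$. By the Cauchy–Schwarz inequality, an event of probability $x$ has probability at least $x^2\exp(-\|\Delta\|_F^2/\eta)$ after this shift. Since $\|\Delta\|_F$ is tight, $\hat f=\hat f_0(X_2)$ has the required property. ∎

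### A.2 Auxiliary lemmas

**Lemma 1.** *(a) Let $L$ have rank $k$ with $s_1(L)\asymp s_k(L)\asymp n$, and let $\|N\|\lesssim\sqrt n$. Let $P$ and $P'$ project onto the column and row spaces of $L$. Let $\hat P$ and $\hat P'$ project onto the leading $k$ left and right singular vectors of $L+N$. Then*
$$
\|\hat P-P\|_F+\|\hat P'-P'\|_F\lesssim n^{-1/2},\qquad
\|\hat P^\perp(L+N)\hat P'^\perp-P^\perp NP'^\perp\|_F\lesssim1 .
$$
*(b) We have $\operatorname{pr}(\hat k=k)\to1$, and*
$$
\|R-P_M^\perp XP_A^\perp\|=O_{pr}(n^{1/4}),\qquad p^{-1}\sum_j|\hat S_j-S_j|=O_{pr}(p^{-1/4}).
$$

*Proof.* The first bound in (a) is the theorem of Wedin (1972). The second follows from it and from $\hat P^\perp L\hat P'^\perp=(P-\hat P)L(P'-\hat P')$.

For (b), Weyl's inequality and the Marchenko–Pastur law give $d_k\asymp n$ and $d_{k+1}\asymp d_{H+1}\asymp\sqrt n$ with probability $1-o(1)$. On this event $\hat k=k$ for large $n$.

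By (6), $\max_j\|y^{(j)}\|=O_{pr}(p^{3/4})$. Part (a) applied to $Y$, together with (6), gives
$$
\sqrt n\,\hat\sigma_j=\sigma_j\|P_M^\perp z^{(j)}\|+O_{pr}(p^{1/4}),
$$
uniformly in $j$. By chi-squared concentration, $D=\Sigma^{1/2}\hat\Sigma^{-1/2}$ satisfies $\|D-I\|=O_{pr}(p^{-1/4})$.

Now apply (a) to $\tilde Y=M\Psi_0^{1/2}A^\top D+XD$. Since $\|P_{DA}-P_A\|_F\lesssim\|D-I\|$, we obtain the bound on $R$, and also $\|\tilde V\tilde V^\top-P_A\|_F=O_{pr}(p^{-1/4})$. The $j$-th columns of these two projections have norms $(\hat S_j/p)^{1/2}$ and $(S_j/p)^{1/2}\{1+O_{pr}(p^{-1/2})\}$. Hence $p^{-1}\sum_j(\hat S_j^{1/2}-S_j^{1/2})^2=O_{pr}(p^{-1/2})$. The Cauchy–Schwarz inequality gives the last claim. ∎

**Lemma 2.** *In probability, $p^{-1}\sum_j\{\hat m_j-m(S_j)\}^2\to0$. Consequently $\hat\kappa\to\kappa$ and $p^{-1}\sum_j|\hat w_j-w_j|\to0$, where $w_j=m(S_j)/\{m(S_j)+\sqrt{c\kappa}\}$.*

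*Proof.* There are $o(\log p)$ bins, and every positive endpoint is at least $1/(2\log p)$. The variable $\log\chi_k^2$ has a bounded density. Hence $\operatorname{pr}(|S-x|\le\eta)\lesssim\eta/x$ for $\eta\le x/2$, whatever $G$ is. Taking $\eta=p^{-1/8}$ and using Lemma 1(b), the fraction of indices for which $\hat S_j$ and $S_j$ lie in different bins is $O_{pr}(p^{-1/9})$.

Each $h_I$ is 2-Lipschitz and satisfies $0\le h_I(s)\le s/k$. By (5) and Chebyshev's inequality, uniformly over bins,
$$
p^{-1}\sum_ih_I(\hat S_i)=\mathbb E\{T\mathbf 1(S\in I)\}+O_{pr}(p^{-1/9}),\qquad
p^{-1}\#(i:\hat S_i\in I)=\operatorname{pr}(S\in I)+O_{pr}(p^{-1/9}).
$$
For $s\in I$ define
$$
m_p(s)=\frac{\mathbb E\{T\mathbf 1(S\in I)\}}{\max\{\operatorname{pr}(S\in I),(\log p)^{-2}\}}\le(\log p)^2 .
$$
The errors above are polynomially small and all other factors are polylogarithmic. Hence $p^{-1}\sum_j\{\hat m_j-m_p(S_j)\}^2\to0$ in probability.

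The partitions are nested and generate the Borel sets, so $\mathbb E(T\mid\text{bin of }S)\to m(S)$ in $L^2$. This conditional mean equals $m_p(S)$ except on bins of total probability $o(1)$, where $m_p(S)$ is smaller and nonnegative. Since $\mathbb ET^2<\infty$, also $m_p(S)\to m(S)$ in $L^2$. Markov's inequality proves the first claim. The others follow because $x/(x+y)$ is Lipschitz for $x\ge0$ and $y$ bounded away from zero. ∎

**Lemma 3.** *Let $\Omega_n\succeq0$ be deterministic $p\times p$ matrices of bounded norm, with at most $r$ eigenvalues above one. Suppose their spectral distributions converge to $\nu$, and put $\Upsilon(x)=x+cx\int w(x-w)^{-1}\nu(dw)$. Let $Z$ be standard Gaussian with $n+O(1)$ rows. Fix $\delta>0$ and $x>1$ with $\Upsilon'(x)>0$. For some $\eta>0$ and all large $n$, with probability at least $1-e^{-\eta n}$:*

*(i) if $\|\Omega_n\|\le x$ for all large $n$, then $s_1^2(Z\Omega_n^{1/2})/n\le\Upsilon(x)+\delta$;*

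*(ii) if $s_l(\Omega_n)\ge x$ for all large $n$, then $s_l^2(Z\Omega_n^{1/2})/n\ge\Upsilon(x)-\delta$.*

*Proof.* We use the following case of Theorem 4.1 of Bai & Yao (2012). Suppose a fixed number $l$ of population eigenvalues equal $x$. Suppose the others take finitely many fixed values in $[0,1]$, each with positive limiting frequency. If $\Upsilon'(x)>0$ for their limiting distribution, then the $l$ largest sample eigenvalues converge almost surely to $\Upsilon(x)$.

By rotation invariance, each singular value of $Z\Omega_n^{1/2}$ is stochastically increasing in the ordered eigenvalues of $\Omega_n$. For (i), raise the $r$ largest eigenvalues to $x$ and round the others up. For (ii), lower the $l$ largest to $x$ and round the others down. The rounding can be chosen to meet the conditions above, with a limiting distribution arbitrarily close to $\nu$. Both $\Upsilon(x)$ and $\Upsilon'(x)$ are weakly continuous in that distribution. The bounds therefore hold, with $\delta/2$ in place of $\delta$, with probability $1-o(1)$.

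Each singular value is $\|\Omega_n\|^{1/2}$-Lipschitz in $Z$. Gaussian concentration about the median gives the exponential bound. ∎

The next lemma collects known identities (Guo et al. 2005, Palomar & Verdú 2006).

**Lemma 4.** *Let $\mu$ be a square-integrable random vector and $\mathcal S$ side information. Let $y=\mu+z$, where $z$ is standard Gaussian and independent of $(\mu,\mathcal S)$. Put $K=\mathbb E\,\mathrm{KL}\{\operatorname{law}(y\mid\mathcal S)\,\|\operatorname{law}(z)\}$. Then*
$$
K=\tfrac12\,\mathbb E\|\mu\|^2-I(\mu;y\mid\mathcal S).
$$
*If $\mu=L_u\mu_0$ for a smooth family of deterministic linear maps, then*
$$
\partial_uK=\mathbb E\langle\mathbb E(\mu\mid y,\mathcal S),\,\mathbb E(\partial_u\mu\mid y,\mathcal S)\rangle .
$$

We use two consequences. First, if one block of the signal is $\sqrt u\,\mu_1$, then $\partial_uK=\frac12\mathbb E\|\mathbb E(\mu_1\mid y,\mathcal S)\|^2$. This derivative is nondecreasing in the strength of every block, because a weaker observation can be simulated from a stronger one. Second, linear interpolation between two coupled signals gives
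$$
|K(\mu)-K(\mu')|\le\max(\|\mu\|_{L^2},\|\mu'\|_{L^2})\,\|\mu-\mu'\|_{L^2}. \tag{15}
$$

**Lemma 5.** *Let $(b_j,S_j)$ be independent copies of $(b,S)$. Suppose $\mathbb E\|b\|^4<\infty$ and the law of $b\in\mathbb R^r$ given $S$ is orthogonally invariant. Define $\mathcal D$ as in Section 3. Let $K$ be the divergence of Lemma 4 for the signal $\{\beta/(2p)\}^{1/2}BB^\top$ with side information $(S_1,\dots,S_p)$. Then*
$$
\limsup_{p\to\infty}K/p\le\sup_{Q\succeq0}\{\mathcal D(\beta Q)-\beta\|Q\|_F^2/4\}.
$$

*Proof.* We adapt the argument of El Alaoui & Krzakala (2018) to rank $r$ and side information.

Replace $b$ by $b\mathbf 1(\|b\|\le L)$, which preserves the invariance. By (15), this changes $K/p$ by at most $\varepsilon_L$ and $\mathcal D(Q)$ by at most $\varepsilon_L\|Q\|$, where $\varepsilon_L\to0$ as $L\to\infty$. Since $\mathcal D(Q)\le\|Q\|\,\mathbb E\|b\|^2/2$, the supremum can be restricted to a bounded set that does not depend on $L$. We may thus assume that $b$ is bounded.

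Let $\pi_j$ be the law of $b_j$ given $S_j$, and let $\pi=\otimes_j\pi_j$. For $x\in\mathbb R^{p\times r}$, put $\mathcal H_1(x)=\{\beta/(2p)\}^{1/2}\langle Z,xx^\top\rangle$. Then
$$
K=\mathbb E\log\int\exp\Big\{\mathcal H_1(x)-\tfrac12\operatorname{var}\mathcal H_1(x)+\frac\beta{2p}\|x^\top B\|_F^2\Big\}\,\pi(dx).
$$
Let $\mathcal N$ be a fixed finite $\varepsilon$-net of a ball containing all values of $x^\top B/p$. For each $x$, some $N\in\mathcal N$ satisfies
$$
\|x^\top B/p\|_F^2\le2\langle N,x^\top B/p\rangle-\|N\|_F^2+\varepsilon^2 .
$$
Therefore
$$
K\le\mathbb E\max_{N\in\mathcal N}\Big(\mathcal F_N-\frac{\beta p}2\|N\|_F^2\Big)+\frac{\beta p\varepsilon^2}2+\log|\mathcal N|,
$$
where
$$
\mathcal F_N=\log\int\exp\Big\{\mathcal H_1(x)-\tfrac12\operatorname{var}\mathcal H_1(x)+\beta\sum_jx_j^\top Nb_j\Big\}\,\pi(dx).
$$
Each $\mathcal F_N$ is $O(\sqrt p)$-Lipschitz in $Z$. Replacing it by $\mathbb E_Z\mathcal F_N$ inside the maximum therefore costs $O(\sqrt p)$.

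Write $N=QO$ with $Q\succeq0$ and $O$ orthogonal. Put $\mathcal H_0(x)=\sqrt\beta\sum_jz_j^\top Q^{1/2}x_j$, with new standard Gaussian vectors $z_j$. We use Guerra's interpolation: in $\mathcal F_N$, replace $\mathcal H_1$ by $\sqrt u\,\mathcal H_1+\sqrt{1-u}\,\mathcal H_0$, also in the variance term. By Gaussian integration by parts, the derivative in $u$ of the expectation over $(Z,z)$ is
$$
-\frac{\beta p}4\,\mathbb E\big(\|C\|_F^2-2\langle Q,C\rangle\big)\le\frac{\beta p}4\|Q\|_F^2 .
$$
Here $C=x^\top x'/p$, for two independent draws $x,x'$ from the normalised integrand. At $u=0$ the integral factorises, so
$$
\mathbb E_Z\mathcal F_N\le\frac{\beta p}4\|Q\|_F^2+\sum_j\mathbb E_z\log\int\exp\Big\{\sqrt\beta\,z^\top Q^{1/2}x+\beta x^\top QOb_j-\frac\beta2x^\top Qx\Big\}\,\pi_j(dx).
$$
The summands are bounded, independent and identically distributed. Their mean is $\mathcal D(\beta Q)$, because $(Ob_j,S_j)$ has the law of $(b_j,S_j)$. Apply the law of large numbers over the finite net, use $\|N\|_F=\|Q\|_F$, and let $\varepsilon\downarrow0$. ∎

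**Lemma 6.** *Let $T$ and $T'$ be independent draws from a prior, and let $y$ have density $p_T$ given $T$. For bounded $g$,*
$$
\operatorname{var}[\mathbb E\{g(T)\mid y\}]\le\tfrac12\,\mathbb E\Big[\{g(T)-g(T')\}^2\Big\{1-\Big(\int\sqrt{p_Tp_{T'}}\Big)^2\Big\}\Big].
$$

*Proof.* Let $\bar p$ be the marginal density of $y$. The expected posterior variance is
$$
\tfrac12\,\mathbb E\Big[\{g(T)-g(T')\}^2\int p_Tp_{T'}/\bar p\Big].
$$
The Cauchy–Schwarz inequality gives $\int p_Tp_{T'}/\bar p\ge(\int\sqrt{p_Tp_{T'}})^2$. Subtract from $\operatorname{var}g(T)=\frac12\mathbb E\{g(T)-g(T')\}^2$. ∎

**Lemma 7.** *Let $\xi(t)=t^3/(1+t)$ and $V\sim\chi_k^2/(k+4)$. Define*
$$
\rho(t)=1-\mathbb E\Big[(1-V)^2\Big\{1+\frac V{1+tV}+\frac V{(1+tV)^2}\Big\}\Big].
$$
*Then $\mathbb E\,\xi\{qm(S)\}\ge\mathbb E\{\rho(qT)\xi(qT)\}$ for every $q\ge0$. The function $\rho$ is increasing and concave, with $\rho(0)=k(k+2)/(k+4)^2$. If $k=1$, then $\rho(5/4)>0.181$.*

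*Proof.* The function $\xi(t)=t^2-t+1-(1+t)^{-1}$ is convex on $[0,\infty)$. Put $t=qT$ and $x=qS/(k+4)=tV$. Since $x$ is a function of $S$,
$$
\mathbb E\,\xi(qm)\ge\mathbb E\{\xi(x)+\xi'(x)(qm-x)\}=\mathbb E\{\xi(x)+\xi'(x)(t-x)\}.
$$
Direct calculation gives
$$
\begin{aligned}
\xi(t)-\xi(x)-\xi'(x)(t-x)&=(t-x)^2\Big\{1-\frac1{(1+t)(1+x)^2}\Big\}\\
&=\xi(t)(1-V)^2\Big\{1+\frac V{1+tV}+\frac V{(1+tV)^2}\Big\}.
\end{aligned}
$$
Averaging over $V$, which is independent of $T$, proves the inequality. The expression in braces in the last line is decreasing and convex in $t$, so $\rho$ is increasing and concave. Also $\rho(0)=3\mathbb EV^2-2\mathbb EV^3=k(k+2)/(k+4)^2$.

For $k=1$, write $V=z^2/5$ with $z$ standard Gaussian, and put $j_i=\mathbb E(4+z^2)^{-i}$. Stein's identity for $z/(4+z^2)$ gives $j_2=(1-3j_1)/8$. We have $\mathbb E(1-V)^2=18/25$ and
$$
\mathbb E\frac{(1-V)^2}{(1+5V/4)^2}=\frac{16}{25}(1-18j_1+81j_2)=\frac2{25}(89-387j_1).
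$$
The expression in braces in the definition of $\rho$ equals $1+\{1-(1+tV)^{-2}\}/t$. Hence
$$
\rho(5/4)=\frac7{25}-\frac45\Big\{\frac{18}{25}-\frac2{25}(89-387j_1)\Big\}=5.4-24.768\,j_1 .
$$
Finally, $2j_1$ is the Gaussian Mills ratio at 2, namely $\{1-\Phi(2)\}/\Phi'(2)=0.42136\ldots<0.4214$. Thus $\rho(5/4)>0.1813$. ∎

## B Derivation of the estimator of the posterior mean

We prove (5). Let $\upsilon\sim\operatorname{Beta}(k/2,1)$, so that $\operatorname{pr}(\upsilon\le x)=x^{k/2}$ on $[0,1]$. Then $h_I(s)=(s/k)\operatorname{pr}(s\upsilon\in I)$.

Weighting the $\chi^2_k$ density by $s/k$ gives the $\chi^2_{k+2}$ density. The product of independent $\chi^2_{k+2}$ and $\operatorname{Beta}(k/2,1)$ variables is $\chi^2_k$. Hence, for every $t\ge0$,
$$
\mathbb E\,h_I(t\chi^2_k)=t\operatorname{pr}(t\chi^2_{k+2}\upsilon\in I)=t\operatorname{pr}(t\chi^2_k\in I).
$$
Integrating over $t\sim G$ gives (5).
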